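\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage[colorlinks=true, allcolors=black]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\CG}{\mathcal{G}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\prox}{prox}

\title{A Short Convergence Proof for an Adaptive Proximal Gradient Method in Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The sum of a smooth nonconvex function and a convex function can be treated by the adaptive proximal gradient method AdaPGNC of Ye, Ma, Yang and Zhou, which needs neither a line search nor the Lipschitz constant. Their main theorem consists of a descent inequality for a weighted Lyapunov function and an explicit $\CO(\varepsilon^{-2})$ complexity bound. We give a short, self-contained proof of the whole theorem, with the same assumptions and constants. Adding the two curvature estimates of the method turns its step size condition into a recursion for an energy with no step size in a denominator. Reductions of the step size then need no attention. One termwise comparison replaces the case analysis of the earlier proofs, and one monotonicity inequality replaces the two lemmas they rely on from the literature. The same computation bounds the subgradients at the iterates with no loss in the constant, which improves the known bound for the method on convex problems.
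\end{abstract}

\noindent\textbf{Keywords}: adaptive step size, proximal gradient method, nonconvex composite optimization, iteration complexity

\section{Introduction}\label{sec:intro}

This paper concerns problems of the form
\begin{equation}\label{problem}
    \min_{x\in\BR^n} F(x) := f(x)+h(x),
\end{equation}
in which $f$ has an $L$-Lipschitz gradient but need not be convex, $h$ is proper, closed and convex, and $F_*:=\inf F$ is finite. With $\prox_{th}(x):=\arg\min_y\{h(y)+\|y-x\|^2/(2t)\}$, the proximal gradient iteration for \eqref{problem} is
\begin{equation}\label{pg}
    x_{k+1}=\prox_{\lambda_k h}\big(x_k-\lambda_k\nabla f(x_k)\big),\qquad k\ge 0.
\end{equation}
The textbook step size $\lambda_k=1/L$ presupposes that $L$ is known. For convex $f$, Malitsky and Mishchenko \cite{MM20,MM24} showed that it is enough to estimate the curvature from the last two iterates and to limit the ratio $\lambda_k/\lambda_{k-1}$.

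Ye, Ma, Yang and Zhou \cite{YMYZ} carried this approach over to nonconvex $f$. Their method, AdaPGNC, estimates both an upper and a lower curvature, and limits the growth of the step size by a summable sequence. Their main result \cite[Thm.~1]{YMYZ} says that a certain Lyapunov function decreases at every iteration, and that an $\varepsilon$-stationary point is reached within an explicit number of iterations of order $\varepsilon^{-2}$. Our purpose is to simplify the proof of this result.

\subsection{Existing analyses of adaptive methods for nonconvex optimization}

The proof of Ye et al.\ begins with bounds on the step sizes and two quoted results, \cite[Lem.~12]{MM24} and \cite[Thm.~10.9]{Beck}. A technical lemma \cite[Lem.~4]{YMYZ} then estimates $\|x_{k+1}-x_k\|^2$, and the estimate is rearranged into a bound on
\begin{equation}\label{bracket}
    F(x_k)-F_*+\frac{\lambda_{k-1}}{2\lambda_k^2}\|x_{k+1}-x_k\|^2 .
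\end{equation}
The coefficient $\lambda_{k-1}/\lambda_k^2$ can move in either direction, and it jumps upward when the step size drops sharply. The two directions are treated separately. This gives a recursion whose factor depends on the trajectory, and that factor is absorbed by weights studied in a further lemma \cite[Lem.~3]{YMYZ}. Li, Huang and Zhou \cite{LHZ} recently extended the method with a Barzilai--Borwein curvature estimate. Their analysis takes over the technical estimate and uses the same weights and the same two cases \cite[Lem.~4]{LHZ}. We know of no other proof.

Related methods have been analyzed by showing that the objective value eventually decreases. Hoai and Thai \cite{HT}, who used summable step size growth before \cite{YMYZ}, obtain a rate from some iteration onward, under an additional quasiconvexity condition. Yagishita and Ito \cite{YI} give a short analysis of the nonincreasing, auto-conditioned step sizes that originate with Lan, Li and Xu \cite{LLX}. Their constant involves the longest step taken at an unsuccessful iteration \cite[Thm.~2.1]{YI}. These arguments address other step size rules, and they yield neither the descent inequality nor the explicit constant of \cite{YMYZ}.

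\subsection{Summary of contributions}

The two cases above are caused by the normalization in \eqref{bracket}, and they disappear if one works with
\[
    E_k=2\lambda_k^2\big(F(x_k)-F_*\big)+\lambda_{k-1}\|x_{k+1}-x_k\|^2 .
\]
The coefficients of $E_k$ are positive powers of step sizes, so the growth limit built into the method controls each of them directly. We obtain
\begin{equation}\label{recursion}
    E_k+\lambda_k^2\lambda_{k-1}\|\CG_{k-1}\|^2\le c_kE_{k-1},
\end{equation}
where $\CG_{k-1}$ is the gradient mapping at $x_{k-1}$ and the factors $c_k$ are fixed before the method is run. The descent inequality of \cite{YMYZ} is \eqref{recursion} divided by a number.

The resulting proof (a) gives every assertion of \cite[Thm.~1]{YMYZ} with the original constants; (b) does not distinguish between increasing and decreasing coefficients; (c) uses nothing from convex analysis beyond the subgradient inequality and the optimality condition of the proximal map; and (d) also bounds the subgradients, which reduces a constant in the convex rate \cite[Thm.~2]{YMYZ}. Table~\ref{tab} compares the two proofs.

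\begin{table}[ht]
    \centering
    \renewcommand\arraystretch{1.3}
    \caption{Ingredients of the two proofs, apart from the step size bounds that both need.}
    \label{tab}
    \begin{tabular}{|l|l|l|}
    \hline
    Task & Ye et al.\ \cite{YMYZ} & This paper\\
    \hline
    Comparing residuals & two quoted lemmas & one lemma, proved in full\\
    One-step estimate & technical lemma, then rearrangement & sum of \eqref{upper} and \eqref{lower}\\
    Changing step sizes & two cases and a lemma on weights & one termwise comparison\\
    Factor in the recursion & depends on the trajectory & fixed in advance\\
    \hline
    \end{tabular}
\end{table}

The algorithm, the theorem, its Lyapunov function and the step size properties in Proposition~\ref{prop:steps} are due to Ye et al. The first inequality in \eqref{key} below is a rescaled form of their one-step estimate, and the expansion of a squared gradient difference behind it already occurs in \cite{MM20,MM24}. Dividing a recursion such as \eqref{recursion} by the product of its factors is a standard device; see \cite{RS}. Our contribution is the shorter route from the step size rule to the theorem, together with the sharper bounds of Section~\ref{sec:convex}.

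\subsection{Notation and organization}

We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the Euclidean inner product and norm. The relation $p\in\partial h(x)$ means that $h(y)\ge h(x)+\la p,y-x\ra$ for every $y$. Adding two such inequalities shows that $\partial h$ is monotone: $\la p-q,x-y\ra\ge0$ whenever $p\in\partial h(x)$ and $q\in\partial h(y)$. We read $1/0$ as $+\infty$. Numbered statements of \cite{YMYZ} refer to its version of October 2025.

Section~\ref{sec:alg} recalls the method. Section~\ref{sec:analysis} proves the main theorem and then treats convex problems, and Section~\ref{sec:concl} concludes. Since the method is unchanged, we refer to \cite{YMYZ} for numerical experiments.

\section{The algorithm: AdaPGNC}\label{sec:alg}

The following hypotheses, which are those of \cite{YMYZ}, are in force from now on.

\begin{assumption}\label{ass}
(i) The function $h:\BR^n\to(-\infty,\infty]$ is proper, closed and convex. (ii) The function $f:\BR^n\to\BR$ is differentiable, and $\nabla f$ is Lipschitz continuous on $\BR^n$ with constant $L>0$. (iii) $F_*=\inf F>-\infty$.
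\end{assumption}

At iteration $k\ge1$, the method forms the curvature estimates
\begin{equation}\label{estimates}
    L_k=\frac{\|\nabla f(x_k)-\nabla f(x_{k-1})\|}{\|x_k-x_{k-1}\|},\qquad
    l_k=\frac{2\big(f(x_k)-f(x_{k-1})+\la\nabla f(x_k),x_{k-1}-x_k\ra\big)}{\|x_k-x_{k-1}\|^2}.
\end{equation}
If $x_k=x_{k-1}$, this point is stationary and we set $L_k=l_k=0$. Clearly $L_k\le L$, and integrating $\nabla f$ along the segment from $x_k$ to $x_{k-1}$ gives $l_k\le L$.

\begin{algorithm}[H]
    \caption{AdaPGNC \cite[Alg.~1]{YMYZ}}\label{alg}
    \begin{algorithmic}[1]
        \STATE Choose $x_0\in\BR^n$, $\lambda_0>0$, and numbers $\rho_k\ge0$ with $P:=\sum_{k\ge0}\rho_k<\infty$.
        \STATE Obtain $x_1$ from \eqref{pg}.
        \FOR{$k=1,2,\dots$}
        \STATE With $L_k$ and $l_k$ from \eqref{estimates}, set
        \[
        \lambda_k=\begin{cases}
        \min\Big\{\sqrt{1+\rho_{k-1}}\,\lambda_{k-1},\ \frac1{L_k}\Big\} & \text{if } l_k\le0,\\[6pt]
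        \min\Big\{\sqrt{1+\rho_{k-1}}\,\lambda_{k-1},\ \frac1{\sqrt2L_k},\ \sqrt{\frac{\lambda_{k-1}}{2l_k}}\Big\} & \text{if } l_k>0.
        \end{cases}
        \]
        \STATE Obtain $x_{k+1}$ from \eqref{pg}.
        \ENDFOR
    \end{algorithmic}
\end{algorithm}

As in \cite{YMYZ}, we put $\lambda_{-1}=\lambda_0$ and $\rho_{-1}=0$, so that
\begin{equation}\label{growth}
    \lambda_k\le\sqrt{1+\rho_{k-1}}\,\lambda_{k-1}\qquad\text{for all }k\ge0.
\end{equation}

\section{Convergence analysis}\label{sec:analysis}

We first record the properties of the step sizes and one inequality for the gradient mapping. The main theorem is proved in Section~\ref{sec:nonconvex}. Section~\ref{sec:convex} contains consequences that its proof does not use.

\subsection{Preliminaries}

\begin{proposition}[step sizes]\label{prop:steps}
Let $\lambda:=\min\{\lambda_0,1/(2L)\}$ and $\Lambda:=\lambda_0e^{P/2}$. Then $\lambda\le\lambda_k\le\Lambda$ for $k\ge0$, and
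\begin{equation}\label{test}
    \lambda_k^2\,(\lambda_{k-1}L_k^2+l_k)\le\lambda_{k-1}\qquad\text{for }k\ge1.
\end{equation}
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{growth} and $1+\rho\le e^\rho$. Since $L_k,l_k\le L$, each entry of the minima in Algorithm~\ref{alg} is bounded below by $\lambda_{k-1}$, by $1/(2L)$, or by their geometric mean. Hence $\lambda_k\ge\min\{\lambda_{k-1},1/(2L)\}$, which gives the lower bound. The two summands on the left of \eqref{test} are at most $\lambda_{k-1}$ and $0$ if $l_k\le0$, and at most $\lambda_{k-1}/2$ each if $l_k>0$.
\end{proof}

For $t>0$, the gradient mapping is $\CG_t(x):=\big(x-\prox_{th}(x-t\nabla f(x))\big)/t$. The optimality condition of the proximal map reads
\begin{equation}\label{opt}
    \CG_t(x)\in\nabla f(x)+\partial h\big(x-t\,\CG_t(x)\big).
\end{equation}
We abbreviate $\CG_k:=\CG_{\lambda_k}(x_k)=(x_k-x_{k+1})/\lambda_k$. Following \cite{YMYZ}, we call $x$ \emph{$\varepsilon$-stationary} if $\|\CG_\Lambda(x)\|\le\varepsilon$.

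The next lemma is the classical monotonicity argument for Yosida approximations and gradient mappings; cf.\ \cite{CP} and \cite[Thm.~10.9]{Beck}. We allow $s=0$, so that it contains \cite[Lem.~12]{MM24} as well.

\begin{lemma}[comparison of residuals]\label{lem:mono}
If $0\le s\le t$, $t>0$ and $u\in\nabla f(x)+\partial h(x-su)$, then $\|\CG_t(x)\|\le\|u\|$.
\end{lemma}

\begin{proof}
Let $v=\CG_t(x)$. By \eqref{opt}, the monotonicity of $\partial h$ and the Cauchy--Schwarz inequality,
\[
    0\le\la u-v,\,tv-su\ra\le\big(\|u\|-\|v\|\big)\big(t\|v\|-s\|u\|\big).
\]
The last product would be negative if $\|v\|>\|u\|$.
\end{proof}

Finally, let $\Delta_k:=F(x_k)-F_*\ge0$, and define
\[
    E_k:=2\lambda_k^2\Delta_k+\lambda_{k-1}\|x_{k+1}-x_k\|^2,\qquad
    c_k:=(1+\rho_{k-1})\sqrt{1+\rho_{k-2}},\qquad
    C_k:=\prod_{i=1}^k c_i\le e^{3P/2},
\]
with $C_0=1$. In this notation, the weights and the Lyapunov function of \cite{YMYZ} are
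\begin{equation}\label{V}
    \omega_k:=\frac{\lambda_k^2}{\lambda_0^2C_k}\ \ge\ \omega:=\frac{\lambda^2}{\lambda_0^2}e^{-3P/2},\qquad
    V_k:=\omega_k\Big(\Delta_k+\frac{\lambda_{k-1}}{2\lambda_k^2}\|x_{k+1}-x_k\|^2\Big)=\frac{E_k}{2\lambda_0^2C_k}.
\end{equation}
Proximal points lie in the domain of $h$, so $V_k$ is finite for $k\ge1$. We allow $V_0=+\infty$, which occurs when $h(x_0)=+\infty$.

\subsection{Convergence analysis for the nonconvex setting}\label{sec:nonconvex}

\begin{theorem}[{Ye, Ma, Yang and Zhou \cite[Thm.~1]{YMYZ}}]\label{thm:main}
For every $k\ge1$, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{descent}
    V_k\le V_{k-1}-\frac{\omega_k\lambda_{k-1}}{2}\|\CG_{k-1}\|^2
\end{equation}
and
\begin{equation}\label{rate}
    \min_{0\le i\le k-1}\|\CG_\Lambda(x_i)\|^2\le\min_{0\le i\le k-1}\|\CG_i\|^2\le\frac{2V_0}{\omega\lambda k}.
\end{equation}
Moreover, $\|\CG_\Lambda(x_k)\|\to0$. For each $\varepsilon>0$, an $\varepsilon$-stationary point is produced within $2V_0/(\omega\lambda\varepsilon^2)$ iterations, each of which costs one gradient evaluation.
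\end{theorem}

\begin{proof}
Fix $k\ge1$. To prove \eqref{descent}, we may assume that $V_{k-1}$ is finite. Put
\begin{equation}\label{u}
    d:=x_{k-1}-x_k=\lambda_{k-1}\CG_{k-1},\qquad u_k:=\CG_{k-1}+\nabla f(x_k)-\nabla f(x_{k-1}).
\end{equation}
By \eqref{opt}, $u_k\in\nabla f(x_k)+\partial h(x_k)$. The two curvature estimates \eqref{estimates} therefore satisfy
\begin{align}
    \lambda_{k-1}L_k^2\|d\|^2&=\lambda_{k-1}\big(\|u_k\|^2+\|\CG_{k-1}\|^2\big)-2\la u_k,d\ra,\label{upper}\\
    l_k\|d\|^2&\ge2(\Delta_k-\Delta_{k-1})+2\la u_k,d\ra.\label{lower}
\end{align}
Indeed, \eqref{upper} expands $\lambda_{k-1}\|u_k-\CG_{k-1}\|^2$, and \eqref{lower} combines the definition of $l_k$ with the subgradient inequality $0\ge h(x_k)-h(x_{k-1})+\la u_k-\nabla f(x_k),d\ra$. When we add the two lines, the inner products cancel. Multiplying the sum by $\lambda_k^2$ and using \eqref{test}, and then applying \eqref{growth} to each term, we get
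\begin{equation}\label{key}
    2\lambda_k^2\Delta_k+\lambda_k^2\lambda_{k-1}\big(\|u_k\|^2+\|\CG_{k-1}\|^2\big)
    \ \le\ 2\lambda_k^2\Delta_{k-1}+\lambda_{k-1}\|d\|^2
    \ \le\ c_kE_{k-1}.
\end{equation}
Lemma~\ref{lem:mono} with $s=0$ and $t=\lambda_k$ gives $\lambda_k\|u_k\|\ge\|x_{k+1}-x_k\|$, so the left side is at least $E_k+\lambda_k^2\lambda_{k-1}\|\CG_{k-1}\|^2$. Division by $2\lambda_0^2C_k$ now yields \eqref{descent}.

Since $V_k\ge0$ and $\omega_k\lambda_{k-1}\ge\omega\lambda$, summing \eqref{descent} gives
\begin{equation}\label{sum}
    \sum_{i\ge j}\|\CG_i\|^2\le\frac{2V_j}{\omega\lambda}\qquad\text{for all }j\ge0.
\end{equation}
Also $\|\CG_\Lambda(x_i)\|\le\|\CG_i\|$, by \eqref{opt} and Lemma~\ref{lem:mono} with $s=\lambda_i$ and $t=\Lambda$. Thus \eqref{sum} gives \eqref{rate} when $j=0$, and $\|\CG_\Lambda(x_k)\|\to0$ when $j=1$. If $x_N$ is the first $\varepsilon$-stationary iterate, then $N\varepsilon^2\le\sum_{i<N}\|\CG_i\|^2\le2V_0/(\omega\lambda)$.
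\end{proof}

\begin{remark}
Inequality \eqref{descent} can hold with equality. Take $h\equiv0$, $\rho_k\equiv0$, $x_0=\lambda_0=1$, and a compactly supported $C^2$ function $f$ on $\BR$ that equals $x^3-x^2$ on $[0,1]$. Then $x_1=x_2=0$, $L_1=\lambda_1=1$ and $l_1=0$, so $V_1=V_0-\frac12\|\CG_0\|^2$. Here $F(x_1)=F(x_0)$, although $\CG_0=1$ and the step size is not reduced. The decrease comes entirely from the second term of $E_k$.
\end{remark}

\begin{remark}
The same comparison removes the two cases from \cite[Lem.~4]{LHZ}. In our notation, that proof starts from the following inequality, with parameters $\tau\ge0$ and $\theta\in[0,1)$:
\[
    \|x_{k+1}-x_k\|^2+(1-\theta)\lambda_k^2\|\CG_{k-1}\|^2\le\|x_k-x_{k-1}\|^2+\frac{(2+\tau)\lambda_k^2}{\lambda_{k-1}}(\Delta_{k-1}-\Delta_k).
\]
Replace the coefficient $2$ in $E_k$ by $2+\tau$, multiply the inequality by $\lambda_{k-1}$, and apply \eqref{growth} to each term. The result is $E_k+(1-\theta)\lambda_k^2\lambda_{k-1}\|\CG_{k-1}\|^2\le c_kE_{k-1}$, which becomes their lemma on division by $(2+\tau)\lambda_0^2C_k$.
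\end{remark}

\subsection{Convergence analysis for the convex setting}\label{sec:convex}

The convex rate rests on a bound for the vectors $u_i\in\nabla f(x_i)+\partial h(x_i)$ defined in \eqref{u}. In \cite[Lem.~5]{YMYZ} it comes from a second summation, which enlarges the constant. In fact \eqref{key} already gives it with the constant of \eqref{sum}, whether or not $f$ is convex.

\begin{lemma}[summability of the subgradients]\label{lem:sub}
We have $\|\CG_0\|^2+\sum_{i\ge1}\|u_i\|^2\le2V_0/(\omega\lambda)$.
\end{lemma}

\begin{proof}
Assume that $V_0$ is finite. At index $i$, inequality \eqref{key} divided by $2\lambda_0^2C_i$ reads
\[
    \frac{\omega_i\lambda_{i-1}}2\big(\|u_i\|^2-\|\CG_i\|^2+\|\CG_{i-1}\|^2\big)\le V_{i-1}-V_i .
\]
The bracket is nonnegative by Lemma~\ref{lem:mono}, so we may replace $\omega_i\lambda_{i-1}$ by $\omega\lambda$. Sum over $i=1,\dots,k$, add the inequality $\frac{\omega\lambda}2\|\CG_k\|^2\le V_k$, which follows from \eqref{V}, and let $k\to\infty$.
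\end{proof}

\begin{theorem}\label{thm:convex}
Suppose that $f$ is convex and that $F$ has a minimizer $x_*$. For $k\ge1$, let $\bar x_k=\sum_{i=1}^k\lambda_ix_i\big/\sum_{i=1}^k\lambda_i$. Then
\[
    \max\Big\{\min_{1\le i\le k}F(x_i),\ F(\bar x_k)\Big\}-F_*\le\frac{\|x_1-x_*\|^2+S}{2\lambda k},\qquad\text{where }S:=\frac{2\Lambda^2V_0}{\omega\lambda}.
\]
\end{theorem}

\begin{proof}
We use the same distance estimate as \cite[Thm.~2]{YMYZ}. For $i\ge1$, convexity gives
\begin{align*}
    f(x_i)-f(x_*)&\le\la\nabla f(x_i),x_i-x_*\ra,\\
    h(x_i)-h(x_{i+1})&\le\la u_i-\nabla f(x_i),x_i-x_{i+1}\ra,\\
    h(x_{i+1})-h(x_*)&\le\la\CG_i-\nabla f(x_i),x_{i+1}-x_*\ra.
\end{align*}
Their sum is $\Delta_i\le\lambda_i\la u_i,\CG_i\ra+\la\CG_i,x_{i+1}-x_*\ra$. Since $x_i=x_{i+1}+\lambda_i\CG_i$, it follows that
\[
    2\lambda_i\Delta_i+\|x_{i+1}-x_*\|^2-\|x_i-x_*\|^2\le\lambda_i^2\big(2\la u_i,\CG_i\ra-\|\CG_i\|^2\big)\le\Lambda^2\|u_i\|^2 .
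\]
Summing and using Lemma~\ref{lem:sub}, we obtain $2\sum_{i=1}^k\lambda_i\Delta_i\le\|x_1-x_*\|^2+S$. Both $\min_{1\le i\le k}\Delta_i$ and $F(\bar x_k)-F_*$ are at most the $\lambda_i$-weighted mean of $\Delta_1,\dots,\Delta_k$, and $\sum_{i=1}^k\lambda_i\ge\lambda k$.
\end{proof}

\begin{remark}
The bound in \cite[Thm.~2]{YMYZ} has the same form, with the larger constant $(\Lambda/\lambda)^2S+2\Lambda^2\Delta_0/\lambda$ in place of $S$. This term is therefore reduced by a factor of at least $(\Lambda/\lambda)^2\ge e^P$.
\end{remark}

\section{Conclusions}\label{sec:concl}

The convergence theorem for AdaPGNC comes down to the two inequalities in \eqref{key}, one for each part of the step size rule. The first is the curvature condition, written out in terms of function values and residuals. The second is the growth limit, applied to the two coefficients of $E_k$. Lipschitz continuity of the gradient serves only to keep the step sizes away from zero. Our bounds, like those of \cite{YMYZ}, are exponential in $P$, and we have not determined whether this dependence is necessary.

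\begin{thebibliography}{10}

\bibitem{Beck}
A.~Beck, \emph{First-Order Methods in Optimization}, SIAM, Philadelphia, 2017.

\bibitem{CP}
M.~G. Crandall and A.~Pazy, \emph{Semi-groups of nonlinear contractions and dissipative sets}, J. Funct. Anal., 3 (1969), pp.~376--418.

\bibitem{HT}
P.~T. Hoai and N.~P.~D. Thai, \emph{Composite optimization problems via novel proximal gradient algorithms and applications}, preprint, Optimization Online, 2024.

\bibitem{LLX}
G.~Lan, T.~Li, and Y.~Xu, \emph{Projected gradient methods for nonconvex and stochastic smooth optimization: new complexities and auto-conditioned stepsizes}, arXiv:2412.14291, 2024.

\bibitem{LHZ}
Y.~Li, N.~Huang, and R.~Zhou, \emph{Adaptive Barzilai--Borwein proximal gradient method for nonconvex optimization}, arXiv:2608.22430, 2026.

\bibitem{MM20}
Y.~Malitsky and K.~Mishchenko, \emph{Adaptive gradient descent without descent}, in Proceedings of the 37th International Conference on Machine Learning, 2020.

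\bibitem{MM24}
Y.~Malitsky and K.~Mishchenko, \emph{Adaptive proximal gradient method for convex optimization}, in Advances in Neural Information Processing Systems 37, 2024.

\bibitem{RS}
H.~Robbins and D.~Siegmund, \emph{A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing Methods in Statistics, Academic Press, New York, 1971, pp.~233--257.

\bibitem{YI}
S.~Yagishita and M.~Ito, \emph{Simple linesearch-free first-order methods for nonconvex optimization}, arXiv:2509.14670, 2025.

\bibitem{YMYZ}
Z.~Ye, S.~Ma, J.~Yang, and D.~Zhou, \emph{A simple adaptive proximal gradient method for nonconvex optimization}, arXiv:2510.06079, 2025.

\end{thebibliography}

\end{document}
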